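# Sparse Nudges for Launching Adoption on Reciprocal Networks: A Sharp Turán-Type Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coupled adoption-opinion model of Alutto et al., a policymaker spends a budget on nudging opinions, and adoption takes off if the resulting reproduction number exceeds one. We ask how many communities a constant nudge has to reach. Let $C^*$ be the threshold budget for take-off, and let $c$ be the smallest cap on the nudge given to a community. If physical contacts are reciprocal and $C^*<(k-1)c$, then allowing only $k$ targets multiplies the threshold budget by at most $k/(k-1)$. This factor is sharp. It does not depend on the number of communities, the social network or the transition rates. Behind it is a rounding theorem: on reciprocal networks, $m+1$ suitably placed indivisible grants do at least as well as $m$ divisible ones. We obtain a polynomial-time approximation scheme for reciprocal networks and budgets up to a fixed multiple of $c$. Without reciprocity, every community may have to be nudged, and approximating the threshold budget within any constant factor is NP-hard.

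## I. Introduction

A campaign for a sustainable behavior can rarely be run everywhere. Each targeted community needs its own staff and message, so planners choose a few and rely on social influence to reach the rest. It is natural to ask how much this restriction costs.

We study the question in the model of Alutto, Xu, Dabbene, Ishii and Ravazzi [1]. Susceptible-Adopter-Dissatisfied dynamics run on a physical layer, Friedkin–Johnsen opinions [4] evolve on a social layer, and a nudge raises the predispositions of communities, subject to individual caps and a total budget. The predictive controllers of [1], [2] are built around a constant nudge that must push the reproduction number above one. Optimality conditions for a version with competing technologies are given in [3]. To our knowledge, the number of targets that such a nudge needs has not been studied.

The closest mathematical results concern the spectral radius of a diagonal matrix times a fixed nonnegative matrix [7], [8]. If the fixed matrix is symmetrizable and has no negative eigenvalue, this function is convex [5], [6], so concentrating resources is optimal. For the adjacency matrix of a graph, the maximum over the simplex is governed by the Motzkin–Straus form of Turán's theorem [9]; see [8]. A quadratic form with nonnegative coefficients attains a fraction $1-1/k$ of its maximum over the simplex on $k$ coordinates [10], [11]. With caps, a quadratic relaxation of the densest subgraph problem becomes exact after diagonal loading [12].

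These results do not settle our question. Here a nudge is filtered through a second network, added to existing opinions, and passed through a nonlinear response. Moreover, a small loss in the reproduction number can be very expensive to recover when the uncontrolled system is near its threshold. We need a rounding that respects the caps and loses nothing in the reproduction number.

We first show that such a rounding exists whenever the physical layer is reciprocal, at the price of one extra grant. The proof uses conditional Poisson sampling [13], [14], with weights calibrated for samples of size $m$ but used to draw samples of size $m+1$. This yields the sharp factor $k/(k-1)$, provided that the budget fits within $k-1$ times the smallest cap. We then characterize the reciprocal networks on which a budget below the smallest cap never needs more than one target. Finally, we give an approximation scheme and hardness results. All results concern constant nudges and the take-off threshold. We make no claim about the adoption level reached afterwards.

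Section II describes the model. Section III contains the sparsity results, Section IV the computational ones, and Section V concludes. All proofs are in the Appendix.

### A. Notation

The all-one vector is $\mathbf 1$, the spectral radius is $\rho(\cdot)$, and $\operatorname{supp}u=\{j:u_j\neq0\}$. Inequalities between vectors or matrices are entrywise. For an index set $T$, the vector $u_T$ equals $u$ on $T$ and zero elsewhere, and $A[T]$ is the principal submatrix of $A$ on $T$.

## II. Model Description

### A. Coupled adoption-opinion model

Community $j\in\mathcal V=\{1,\dots,n\}$ has an opinion $x_j\in[0,1]$ and fractions $a_j$ of adopters, $d_j$ of dissatisfied individuals and $s_j=1-a_j-d_j$ of susceptibles. Under a constant nudge $u$, the dynamics of [1] are

$$
\begin{aligned}
a_j(t+1)&=(1-\delta_j)a_j+\beta_jx_js_j(Wa)_j,\\
d_j(t+1)&=(1-\gamma_jx_j)d_j+\theta_j(1-x_j)s_j+\delta_ja_j,\\
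x_j(t+1)&=\alpha_j(x_j(0)+u_j)+\lambda_j(\tilde Wx)_j+\xi_j(Wa)_j,
\end{aligned}\tag{1}
$$

where variables without an argument are evaluated at time $t$. The matrices $W$ and $\tilde W$ describe the physical and social layers. We write $B,\Delta,\Lambda,\Xi$ for the diagonal matrices of $\beta,\delta,\lambda,\xi$. The following assumption holds throughout.

**Assumption 1.** The matrices $W$ and $\tilde W$ are row-stochastic and irreducible. For every $j$, we have $\beta_j\in(0,1]$, $\delta_j\in(0,1)$, $\gamma_j,\theta_j>0$, $\gamma_j+\theta_j<1$ and $x_j(0)\in[0,1)$. The weights $\alpha_j,\lambda_j,\xi_j\ge0$ sum to one, and at least one $\alpha_j$ is positive.

The admissible nudges form the box

$$
\mathcal U=\{u:0\le u_j\le c_j\text{ for all }j\},\qquad c_j=1-x_j(0).
$$

We set $c=\min_jc_j$ and call $\mathbf 1^Tu$ the *cost* of $u$.

The physical layer is *reciprocal* if $\pi_iW_{ij}=\pi_jW_{ji}$ for some vector $\pi>0$ and all $i,j$. This means that $W$ is the row normalization of a symmetric matrix, such as a table of encounters between communities. We never assume reciprocity of the social layer.

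### B. Launching nudges

By Assumption 1, $\rho(\Lambda\tilde W)<1$. The opinions at the adoption-free equilibrium are

$$
x^u=M(x(0)+u),\qquad M=(I-\Lambda\tilde W)^{-1}\operatorname{diag}(\alpha)\ge0 .
$$

Define

$$
g_j(x)=\gamma_jx+\theta_j(1-x),\qquad f_j(x)=\frac{\gamma_jx^2}{g_j(x)} .
$$

At this equilibrium $x_js_j=f_j(x_j^u)$, and the reproduction number of [1] is

$$
R(u)=\rho(K(u)),\qquad K(u)=I-\Delta+B\operatorname{diag}\big(f_j(x_j^u)\big)W .
$$

Each $f_j$ is increasing on $[0,1]$, so $R$ is nondecreasing in $u$. We say that $u\in\mathcal U$ *launches* adoption if $R(u)>1$. The name is justified by the following standard fact (compare [2, Prop. 4]).

**Proposition 1.** If $R(u)<1$, the adoption-free equilibrium of (1) is locally asymptotically stable. If $R(u)>1$ and $a(0)>0$, then $a(t)$ does not converge to zero.

The threshold budgets with $k$ targets and with unrestricted targets are

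$$
C_k=\inf\{\mathbf 1^Tu:\ u\in\mathcal U,\ R(u)>1,\ |\operatorname{supp}u|\le k\},\qquad C^*=C_n,
$$

with $\inf\emptyset=\infty$.

**Remark 1.** The constant policy of [1] is also subject to sufficient conditions for the stability of an equilibrium with $a^*>0$. We omit them, because the first one, $\beta_j\le\delta_j+\beta_jx_j(Wa^*)_j$ for all $j$, cannot hold under Assumption 1. At an index maximizing $a_j^*$, stationarity gives $\delta_j\le\beta_js_j^*$ and $d_j^*>0$. The right-hand side is then at most $\beta_j(1-d_j^*)<\beta_j$.

## III. Sparsity Results

### A. Reciprocal physical networks

Suppose that community $j$ can receive a grant of size $\eta_j$. A nudge $u\le\eta$ then uses $\sum_ju_j/\eta_j$ grants, counted fractionally. The main result says that making the grants indivisible costs at most one extra grant.

**Theorem 1.** Let $W$ be reciprocal, and let $u,\eta\in\mathcal U$ satisfy $\eta>0$ and $u\le\eta$. If $\sum_ju_j/\eta_j\le m$ for an integer $m\ge1$, then there is a set $T\subseteq\operatorname{supp}u$ such that

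$$
|T|\le m+1\qquad\text{and}\qquad R(\eta_T)\ge R(u).
$$

Theorem 1 places no restriction on the size of the budget. Choosing the grant sizes suitably gives the price of a limit on the number of targets.

**Theorem 2.** Let $W$ be reciprocal and $k\ge2$. For every $u\in\mathcal U$ with $\mathbf 1^Tu\le(k-1)c$, there is $\hat u\in\mathcal U$ such that

$$
|\operatorname{supp}\hat u|\le k,\qquad R(\hat u)\ge R(u),\qquad \mathbf 1^T\hat u\le\frac{k}{k-1}\,\mathbf 1^Tu .
$$

In particular, if $C^*<(k-1)c$, then

$$
C_k\le\frac{k}{k-1}\,C^*.\tag{2}
$$

For example, if $C^*<10c$, then restricting a campaign to eleven communities raises the threshold budget by at most ten percent, however large the network is. Some condition linking $k$ to the caps is unavoidable: if all caps equal $c$ and $C^*>kc$, then $C_k=\infty$.

The same argument gives a matrix inequality that does not involve the model.

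**Proposition 2.** Let $A$ be symmetric and nonnegative, and let $p\in[0,1]^n$ satisfy $\mathbf 1^Tp\le m$ for an integer $m\ge1$. Then $\rho(A[T])\ge\rho(\operatorname{diag}(p)A)$ for some $T$ with $|T|\le m+1$.

### B. A single target

The case $k=1$ depends on the spectrum of $W$, which is real under reciprocity. Part (i) below adapts the convexity results of [5], [6]. Part (ii) shows that their spectral hypothesis is also necessary here.

**Theorem 3.** Let $W$ be reciprocal.

(i) If $W$ has no negative eigenvalue, then for each $u\in\mathcal U$ there is $\hat u\in\mathcal U$ of the same cost such that $R(\hat u)\ge R(u)$ and $0<\hat u_j<c_j$ for at most one $j$. In particular, $C_1=C^*$ whenever $C^*<c$.

(ii) If $W$ has a negative eigenvalue, then the social layer and the other parameters can be chosen so that $C^*<c$ and $C^*<C_1$.

By Gershgorin's theorem, (i) applies when each community has at least half of its contacts with itself.

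### C. Sharpness and the role of reciprocity

**Proposition 3.**

(i) For each $k\ge2$, there are reciprocal instances with $C^*<c$ for which $C_k/C^*$ is arbitrarily close to $k/(k-1)$.

(ii) For each $m\ge1$, the bound $m+1$ in Theorem 1 cannot be replaced by $m$.

(iii) For each $n\ge3$, there is a nonreciprocal instance with $C^*=c/2$ and $C_{n-1}=\infty$.

The two layers thus play different roles. One-way influence on the social layer never invalidates (2), whereas one-way physical contacts can make every community indispensable.

## IV. Computing a Constant Policy

For $L\ge1$, an *$L$-approximate budget test* takes rational model data and a rational budget $C>0$. It must either return a launching nudge of cost at most $LC$, or correctly report that no launching nudge costs at most $C$. Theorem 2 reduces this task to a search over sparse nudges.

**Algorithm 1** (input: $C>0$ and rational $\varepsilon\in(0,1]$)

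1. Set $k=1+\lceil\max\{2/\varepsilon,\,C/c\}\rceil$ and $h=\varepsilon C/(2k)$.
2. For each $q\in\mathbb Z_+^n$ with $|\operatorname{supp}q|\le k$ and $h\mathbf 1^Tq\le(1+\varepsilon)C$, set $u_j=\min\{hq_j,c_j\}$. Return $u$ if $R(u)>1$.
3. If no nudge was returned, report that the budget $C$ is insufficient.

**Theorem 4.** If $W$ is reciprocal, Algorithm 1 is a $(1+\varepsilon)$-approximate budget test. It examines at most $(14n/\varepsilon)^k$ nudges, each in polynomial time.

The running time is polynomial for fixed $\varepsilon$ and bounded $C/c$. For $C\le c$, the exponent is $O(1/\varepsilon)$. The next result shows that, under standard complexity assumptions, this order is optimal and reciprocity is essential.

**Theorem 5.** The following hold even when the inputs satisfy $C\le c$.

(i) On reciprocal networks, no $(1+\varepsilon)$-approximate budget test runs in time polynomial in the input size and $1/\varepsilon$, unless P = NP. Under the gap exponential time hypothesis (Gap-ETH), none runs in time $F(\varepsilon)\,(\text{input size})^{o(1/\varepsilon)}$, for any function $F$.

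(ii) On general networks, for every constant $L\ge1$, there is no polynomial-time $L$-approximate budget test, unless P = NP.

## V. Conclusion

On a reciprocal physical network with $C^*<(k-1)c$, limiting a constant nudge to $k$ communities raises the threshold budget by a factor of at most $k/(k-1)$, and no smaller factor is valid in general. On directed networks, both the sparsity bound and (unless P = NP) the resulting approximation scheme fail. We leave open the best efficient approximation on reciprocal networks when $C/c$ is unbounded, and the price of sparsity when the goal is a prescribed adoption level.

## Appendix

We use standard Perron–Frobenius theory [15]. In particular, a nonnegative matrix $A$ has a nonnegative eigenvector for $\rho(A)$, and $\rho(A)\ge r$ if and only if $Ay\ge ry$ for some nonzero $y\ge0$.

### A. Proof of Proposition 1

In the variables $(a,x,d)$, the Jacobian at the adoption-free equilibrium is block triangular. Its diagonal blocks are $K(u)$, $\Lambda\tilde W$ and $\operatorname{diag}(1-g_j(x_j^u))$. The last two are Schur stable, which gives the first claim.

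Now let $R(u)>1$ and $a(0)>0$. Since $\delta_j<1$, we have $a(t)>0$ for all $t$. Suppose that $a(t)\to0$. Then $x(t)\to x^u$ and

$$
d_j(t+1)=(1-g_j(x_j^u))\,d_j(t)+\theta_j(1-x_j^u)+o(1),
$$

so $x_j(t)s_j(t)\to f_j(x_j^u)$. Choose $\varepsilon>0$ with $(1-\varepsilon)R(u)>1$. For all large $t$, we have $a(t+1)\ge(1-\varepsilon)K(u)a(t)$. Multiplying by a nonnegative left Perron vector of $K(u)$ gives exponential growth, a contradiction. ∎

### B. Two lemmas

In a sample of fixed size, selecting one index tends to exclude the others. The first lemma shows that one extra place compensates for this, for all pairs at once.

**Lemma 1.** Let $p\in[0,1]^n$ satisfy $\mathbf 1^Tp\le m$ for an integer $m\ge1$. There is a random set $T\subseteq\operatorname{supp}p$, always of size at most $m+1$, such that for all $i,j$,

$$
\Pr(j\in T)\ge p_j,\qquad \Pr(i\in T,\ j\in T)\ge p_j\Pr(i\in T).\tag{3}
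$$

*Proof.* If $|\operatorname{supp}p|\le m+1$, take $T=\operatorname{supp}p$. Otherwise, put

$$
J_1=\{j:p_j=1\},\qquad J=\{j:0<p_j<1\},\qquad r=m-|J_1|.
$$

Then $1\le r\le|J|-2$. Increasing $p$ only strengthens (3). We may therefore raise its entries on $J$, keeping them below one, until $\sum_{j\in J}p_j=r$.

For weights $w_j>0$ and $J'\subseteq J$, let $e_\ell(J')$ be the $\ell$-th elementary symmetric polynomial of $(w_j)_{j\in J'}$, with $e_{-1}=0$. Newton's inequalities imply

$$
e_\ell(J')^2\ge e_{\ell-1}(J')\,e_{\ell+1}(J').\tag{4}
$$

Let $P_\ell$ be the law on $\ell$-element subsets of $J$ under which the probability of a set is proportional to the product of its weights.

The weights can be chosen so that $P_r$ has inclusion probabilities $p_j$ [14]. For completeness, write $w_j=\exp(y_j)$ and consider the function $\log e_r(J)-\sum_{j\in J}p_jy_j$. It is unchanged when a constant is added to all $y_j$. It is coercive on $\sum_jy_j=0$, because $(p_j)_{j\in J}$ lies in the relative interior of the convex hull of the indicators of $r$-element sets. At a minimizer the gradient vanishes, and this is the required property.

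With these weights,

$$
\frac{p_j}{1-p_j}=w_j\,\frac{e_{r-1}(J\setminus\{j\})}{e_r(J\setminus\{j\})}.\tag{5}
$$

Draw $T'$ from $P_{r+1}$, using the same weights, and set $T=J_1\cup T'$. Then $|T|=m+1$.

For $j\in J$, the odds of the event $j\in T$ are $w_je_r(J\setminus\{j\})/e_{r+1}(J\setminus\{j\})$. By (4), they are at least (5), so $\Pr(j\in T)\ge p_j$.

For distinct $i,j\in J$, write $E_\ell=e_\ell(J\setminus\{i,j\})$. Conditionally on $i\in T$, the odds of $j\in T$ are

$$
w_j\frac{E_{r-1}}{E_r}\ \ge\ w_j\frac{E_{r-1}+w_iE_{r-2}}{E_r+w_iE_{r-1}}=\frac{p_j}{1-p_j},
$$

by (4) and (5). This proves the second inequality in (3) for such pairs. For $i\in J_1$ it reduces to the first inequality, and the remaining cases of (3) are immediate. ∎

The second lemma replaces the spectral condition by one that is quadratic in the opinions. Let $W$ be reciprocal, so that $S=\operatorname{diag}(\pi)W$ is symmetric. For a real number $r>\max_j(1-\delta_j)$, define

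$$
b_j=\frac{\pi_j(r-1+\delta_j)}{\beta_j\gamma_j}>0,\qquad
\Phi(z,x)=\sum_{i,j}S_{ij}z_iz_jx_ix_j-\sum_ib_ig_i(x_i)z_i^2 .
$$

**Lemma 2.** Let $u\in\mathcal U$ and $x=x^u$.

(i) If $\Phi(z,x)\ge0$ for some $z\ne0$, then $R(u)\ge r$.

(ii) If $R(u)\ge r$, there is a nonzero $z\ge0$ such that

$$
x_i\sum_jS_{ij}z_jx_j\ge b_ig_i(x_i)z_i\quad\text{for all }i.\tag{6}
$$

In particular, $\Phi(z,x)\ge0$, and $x_i>0$ whenever $z_i>0$.

*Proof.* Put $X=\operatorname{diag}(x)$ and $G=\operatorname{diag}(b_ig_i(x_i))$. The inequality $K(u)y\ge ry$ is equivalent to $G^{-1}X^2Sy\ge y$. Hence $R(u)\ge r$ if and only if $\rho(G^{-1}X^2S)\ge1$. This last matrix has the same eigenvalues as the symmetric nonnegative matrix

$$
Q=G^{-1/2}XSXG^{-1/2}.
$$

For $y=G^{1/2}z$, we have $\Phi(z,x)=y^T(Q-I)y$, which gives (i). For (ii), take $y$ to be a nonnegative Perron vector of $Q$. Then $Qy\ge y$, which is equivalent to (6). ∎

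### C. Proof of Theorem 1

Let $r=R(u)$. Every nudge has reproduction number at least $\max_j(1-\delta_j)$. If $r$ equals this value, take $T=\emptyset$. Otherwise, put $x=x^u$ and take $z$ from Lemma 2(ii).

Apply Lemma 1 with $p_j=u_j/\eta_j$. Set $v=x(0)+u$ and $\hat v=x(0)+\eta_T$. By (3), $\mathbb E\hat v\ge v$, and for all $i,j$,

$$
\begin{aligned}
\mathbb E[\hat v_i(\hat v_j-v_j)]={}&x_i(0)\,\eta_j\big(\Pr(j\in T)-p_j\big)\\
&+\eta_i\eta_j\big(\Pr(i,j\in T)-p_j\Pr(i\in T)\big)\ \ge\ 0 .
\end{aligned}
$$

The opinions produced by $\eta_T$ are $\hat x=M\hat v$. Let $\bar x=\mathbb E\hat x$. Since $M\ge0$, we have $\bar x\ge x$ and

$$
\mathbb E[\hat x(\hat x-x)^T]=M\,\mathbb E[\hat v(\hat v-v)^T]\,M^T\ge0
$$

entrywise. Thus $\mathbb E[\hat x_i\hat x_j]\ge\bar x_ix_j$ for all $i,j$.

Using this inequality, then (6), and the affine form $g_i(x)=\theta_i+(\gamma_i-\theta_i)x$, we obtain

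$$
\begin{aligned}
\mathbb E\,\Phi(z,\hat x)
&\ge\sum_iz_i\bar x_i\sum_jS_{ij}z_jx_j-\sum_ib_ig_i(\bar x_i)z_i^2\\
&\ge\sum_{i:z_i>0}b_iz_i^2\Big(\frac{\bar x_i}{x_i}\,g_i(x_i)-g_i(\bar x_i)\Big)\\
&=\sum_{i:z_i>0}b_iz_i^2\,\theta_i\Big(\frac{\bar x_i}{x_i}-1\Big)\ \ge\ 0 .
\end{aligned}
$$

Some realization of $T$ therefore has $\Phi(z,\hat x)\ge0$. For this set, Lemma 2(i) gives $R(\eta_T)\ge r$. ∎

### D. Proof of Theorem 2

Let $C=\mathbf 1^Tu$. We may assume that $|\operatorname{supp}u|>k$. The continuous function $\tau\mapsto\sum_j\min\{1,u_j/\tau\}$ exceeds $k-1$ for small $\tau>0$, and is at most $k-1$ at $\tau=C/(k-1)$. Hence it equals $k-1$ at some $\tau\le C/(k-1)\le c$.

Put $\eta_j=\max\{u_j,\tau\}\le c_j$, so that $\sum_ju_j/\eta_j=k-1$. Theorem 1 gives $T$ with $|T|\le k$ and $R(\eta_T)\ge R(u)$. Since $\sum_j\min\{u_j,\tau\}=(k-1)\tau$,

$$
\mathbf 1^T\eta_T\le k\tau+\sum_j\max\{u_j-\tau,0\}=C+\tau\le\frac{k}{k-1}\,C .
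$$

To obtain (2), apply this to launching nudges whose costs tend to $C^*$. ∎

### E. Proof of Proposition 2

Let $r=\rho(\operatorname{diag}(p)A)$, which we may assume positive. Choose a nonzero $y\ge0$ with $A\operatorname{diag}(p)y=ry$, and draw $T$ as in Lemma 1. By (3),

$$
\mathbb E\big[y_T^TAy_T-r\|y_T\|_2^2\big]\ge\sum_i\Pr(i\in T)\,y_i\Big(\sum_jA_{ij}p_jy_j-ry_i\Big)=0 .
$$

Outcomes with $y_T=0$ contribute zero. Since $\operatorname{diag}(p)y\ne0$, the event $y_T\ne0$ has positive probability. So some outcome has $y_T\neq0$ and Rayleigh quotient at least $r$. ∎

### F. Proof of Theorem 3

(i) Each vertex of the polytope $\{u'\in\mathcal U:\mathbf 1^Tu'=\mathbf 1^Tu\}$ has at most one coordinate strictly between its bounds. If $R(u)=\max_j(1-\delta_j)$, any vertex will do. Otherwise, take $z$ from Lemma 2(ii) with $r=R(u)$.

The matrix $S$ is congruent to a symmetric matrix similar to $W$, so it is positive semidefinite. Thus $u'\mapsto\Phi(z,x^{u'})$ is convex. It is nonnegative at $u$, hence also at some vertex, and Lemma 2(i) applies. A vertex of cost below $c$ has at most one nonzero entry.

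(ii) We will use the following bound, valid when $\theta_j=\kappa\gamma_j$:

$$
0\le x-f_j(x)=\frac{\kappa x(1-x)}{x+\kappa(1-x)}\le\kappa,\qquad x\in[0,1].\tag{7}
$$

Normalize $\pi$ so that $\pi^T\mathbf 1=1$. Let $Wv=\mu v$ with $\mu<0$ and $v\ne0$, so that $\pi^Tv=0$. Let $i$ and $j$ index a largest and a smallest entry of $v$, and scale $v$ so that $v_i-v_j=1$. Then $v_i>0>v_j$.

Set $x(0)=0$ and $\Xi=0$. For small $\varepsilon>0$, define the social layer as follows.

- Rows $i$ and $j$ of $\tilde W$ equal $\pi^T$, with $\alpha_i=\varepsilon v_i$ and $\alpha_j=-\varepsilon v_j$.
- Every other community $l$ has $\lambda_l=1$, $\tilde W_{li}=v_l-v_j$ and $\tilde W_{lj}=v_i-v_l$.

The matrix $\tilde W$ is stochastic and irreducible. Substitution into (1) shows that

$$
x^u=\frac{u_i+u_j}{2}\,\mathbf 1+\varepsilon\,\frac{u_i-u_j}{2}\,v .
$$

Consider the Perron root $\rho_\pm$ of $(I\pm\varepsilon\operatorname{diag}(v))W$. Its first-order term in $\varepsilon$ vanishes because $\pi^Tv=0$, and its eigenvector is $\mathbf 1\pm\varepsilon v/(1-\mu)+O(\varepsilon^2)$. Multiplying the second-order eigenvalue equation by $\pi^T$ gives

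$$
\rho_\pm=1+\varepsilon^2\frac{\mu}{1-\mu}\sum_l\pi_lv_l^2+O(\varepsilon^3).
$$

Fix $\varepsilon$ so that $\bar\rho=\max\{\rho_+,\rho_-\}<1$.

Give every community the rates $\beta=1$, $\delta=1/4$, $\gamma=1/2$ and $\theta=\kappa/2$. A nudge launches exactly when $\rho(\operatorname{diag}(f_l(x^u_l))W)>1/4$. By (7), splitting the budget equally between $i$ and $j$ gives $C^*\le1/2+2\kappa$, while $C_1\ge1/(2\bar\rho)>1/2$. Since $c=1$, a small $\kappa$ proves the claim. ∎

### G. Proof of Proposition 3

Take a connected simple graph on $n\ge2$ vertices, with adjacency matrix $A$, degrees $D_j$ and clique number $\omega$. Its *graph instance* has $x(0)=0$, $\Lambda=\Xi=0$, and

$$
W=\tilde W=\operatorname{diag}(D)^{-1}A,\quad \beta_j=\frac{D_j}{n},\quad \delta_j=\frac1{4n},\quad \gamma_j=\frac12,\quad \theta_j=\frac\kappa2,
$$

where $\kappa=1/(16n^3)$. This instance is reciprocal, with $c=1$ and $x^u=u$. A nudge launches exactly when $\rho(\operatorname{diag}(f_j(u_j))A)>1/4$. We claim that, for $k\ge2$ and $r=\min\{k,\omega\}$,

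$$
\frac{r}{r-1}\le4C_k\le\frac{r}{r-1}+\frac1{4n^2}.\tag{8}
$$

For the upper bound, divide a budget $C$ equally over an $r$-clique. By (7), the spectral radius is at least $(r-1)(C/r-\kappa)$. This exceeds $1/4$ once $4C>r/(r-1)+4r\kappa$.

For the lower bound, we follow Wilf's argument [16]. The Motzkin–Straus theorem [9] states that $p^TAp\le(1-1/r)(\mathbf 1^Tp)^2$ if $p\ge0$ and its support contains no $(r+1)$-clique. Let $|\operatorname{supp}u|\le k$. Let $y\ge0$ be a unit Perron vector of $\operatorname{diag}(u)^{1/2}A\operatorname{diag}(u)^{1/2}$, and put $p_j=\sqrt{u_j}\,y_j$. By (7) and the Cauchy–Schwarz inequality,

$$
\rho(\operatorname{diag}(f_j(u_j))A)\le p^TAp\le(1-1/r)\,\mathbf 1^Tu .
$$

This proves (8).

(i) On the complete graph, (8) gives $4C^*\to1$ and $4C_k\to k/(k-1)$ as $n\to\infty$.

(ii) On the complete graph, take $\eta=\mathbf 1/(4m-2)$ and $u=(m/n)\eta$. The spectral radius associated with $u$ tends to $m/(4m-2)>1/4$, so $u$ launches for large $n$. If $|T|\le m$, the spectral radius associated with $\eta_T$ is at most $(m-1)/(4m-2)<1/4$.

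(iii) Let $W=\tilde W$ be a directed $n$-cycle. Set $x(0)=0$, $\Lambda=\Xi=0$, $\beta_j=1$, $\gamma_j=\theta_j=1/4$ and $\delta_j=1/(4n^2)$. Then $f_j(x)=x^2$ and

$$
R(u)=1-\frac1{4n^2}+\Big(\prod_ju_j\Big)^{2/n}.
$$

Hence $C_{n-1}=\infty$, and the arithmetic-geometric mean inequality gives $C^*=1/2$. ∎

### H. Proof of Theorem 4

Any returned nudge launches and costs at most $(1+\varepsilon)C$. Conversely, suppose that a launching nudge costs at most $C$. Since $C\le(k-1)c$, Theorem 2 gives a launching nudge $\hat u$ with at most $k$ targets and cost at most $(1+\varepsilon/2)C$. The vector $q_j=\lceil\hat u_j/h\rceil$ satisfies

$$
h\mathbf 1^Tq\le\mathbf 1^T\hat u+kh\le(1+\varepsilon)C.
$$

It is therefore among the candidates. The corresponding nudge dominates $\hat u$, so it launches.

All candidates satisfy $\mathbf 1^Tq\le4k/\varepsilon$, so their number is at most

$$
n^k\binom{\lfloor4k/\varepsilon\rfloor+k}{k}\le(14n/\varepsilon)^k.
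$$

Finally, $R(u)\le1$ exactly when each irreducible diagonal block $K'$ of $K(u)$ admits a vector $y\ge\mathbf 1$ with $K'y\le y$. These are linear programs with rational data. ∎

### I. Proof of Theorem 5

(i) Clique problems can be solved on each connected component, so we consider graph instances. For an integer $q$ with $3\le q\le n$, define $C$ by

$$
4C=\frac q{q-1}+\frac1{2n^2}.
$$

Then $4C\le1+2/q<2$, and so $C\le c$. If $\omega\ge q$, then (8) gives $C^*<C$. If $\omega<q$, then

$$
4C^*\ge\frac{q-1}{q-2}\ge4C+\frac1{2n^2}.
$$

A test with $\varepsilon=1/(4n^2)$ therefore decides whether $\omega\ge q$, which is NP-hard.

If $\omega<q/4$, then $4C^*>1+4/q\ge(1+1/q)\,4C$. A test with $\varepsilon=1/q$ thus distinguishes $\omega\ge q$ from $\omega<q/4$. By [17], Gap-ETH implies that there are constants $\zeta,r_0>0$ such that, for all integers $q\ge r\ge r_0$, no algorithm distinguishes $\omega\ge q$ from $\omega<r$ in time $O_{q,r}(n^{\zeta r})$. Taking $q=4r$ with $r$ large proves the second claim.

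(ii) We reduce from Label Cover, in the spirit of hardness results for labeled path problems [20]. An instance consists of a biregular bipartite graph with sides of sizes $n_1,n_2$ and $m\ge1$ edges, an alphabet $\Sigma$ of size $q$, and a map $\varphi_e:\Sigma\to\Sigma$ for each edge. A labeling $\ell$ satisfies the edge $e=(v,w)$ if $\varphi_e(\ell(v))=\ell(w)$.

For every $\varsigma>0$, there is $q$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a fraction $\varsigma$ of the edges [18], [19]. Take $\varsigma=1/(2L^2)$. By duplicating labels, we may assume that $q$ is a perfect square.

*Construction.* Number the edges cyclically. For each $e=(v,w)$ and $\sigma\in\Sigma$, create two communities: $(e,\sigma,1)$ with tag $(v,\sigma)$, and $(e,\sigma,2)$ with tag $(w,\varphi_e(\sigma))$.

- On the physical layer, $(e,\sigma,1)$ has a link of weight $1$ to $(e,\sigma,2)$. The latter has a link of weight $1/q$ to each $(e+1,\sigma',1)$.
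- For each tag that occurs, one community with that tag is its leader. A leader has $\alpha=1$ and a uniform row in $\tilde W$. Every other community has $\lambda=1$ and a single social link, to the leader of its tag.

Both layers are irreducible. Set $x(0)=0$, $\Xi=0$ and $C=1/2$. Give all communities the rates

$$
\beta=1,\qquad\gamma=\theta=\frac14,\qquad\delta=\frac1{32\sqrt q\,n_1n_2}.
$$

For any vertex $v$, write $u_{v,\sigma}$ for the nudge given to the leader of tag $(v,\sigma)$, with value zero if the tag does not occur. Every community with this tag has equilibrium opinion $u_{v,\sigma}$.

The matrix $\operatorname{diag}(x^u)^2W$ is block cyclic with $2m$ blocks. The product of the two blocks belonging to $e=(v,w)$ is the rank-one matrix $h_e\mathbf 1^T/q$, where $h_e(\sigma)=u_{v,\sigma}^2u_{w,\varphi_e(\sigma)}^2$. Hence

$$
\rho\big(\operatorname{diag}(x^u)^2W\big)^{2m}=\prod_e\frac{\mathbf 1^Th_e}{q},
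$$

and $u$ launches exactly when

$$
P(u):=\prod_e(\mathbf 1^Th_e)^{1/(2m)}>\frac1{32\,n_1n_2}.\tag{9}
$$

*Satisfiable case.* Given a labeling that satisfies all edges, assign $1/(4n_1)$ to each chosen tag on the first side and $1/(4n_2)$ to each chosen tag on the second. The cost is $C$, and $P(u)=1/(16n_1n_2)$, so (9) holds.

*Unsatisfiable case.* Let $u$ be a launching nudge of cost $C'$. Put $U_v=\sum_\sigma u_{v,\sigma}$, which is positive by (9). Label the vertices independently, giving $v$ the label $\sigma$ with probability $u_{v,\sigma}/U_v$. Let $p_e$ be the probability that $e=(v,w)$ is satisfied. Then

$$
(\mathbf 1^Th_e)^{1/2}\le\sum_\sigma u_{v,\sigma}u_{w,\varphi_e(\sigma)}=U_vU_wp_e .
$$

The arithmetic mean of the $p_e$ is at most $\varsigma$, and hence so is their geometric mean. By biregularity and the arithmetic-geometric mean inequality, the geometric mean of $U_vU_w$ over the edges is at most $C'^2/(4n_1n_2)$. Thus $P(u)\le\varsigma C'^2/(4n_1n_2)$, and (9) forces

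$$
C'>(8\varsigma)^{-1/2}=LC.
$$

An $L$-approximate budget test therefore distinguishes the two cases. ∎
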